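# Rank and the Price of Non-Parametric Active Peak Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Active localization of a source on an $n\times n$ grid, from noisy samples of a symmetric unimodal energy field, is studied. The cost of not knowing the shape of the field is determined up to logarithmic factors. Suppose that $N$ measurements would suffice if the shape were known. At bounded signal-to-noise ratio and on a fine grid, the worst-case number needed without the shape is shown to be $N$ for separable log-concave fields, $N^{3/2}$ for rank-one or isotropic fields, $kN^2$ for fields of rank $k\ge2$, and $N^{4/3}n^{2/3}$ in general. A single algorithm attains all of these rates without being told the rank. An explicit formula for $N$ is also derived.

## 1 Introduction

A mobile sensor must locate a source by measuring the energy that it emits. In underwater acoustics or gas detection, the law by which this energy decays is rarely known. This has motivated non-parametric methods, which rely only on qualitative features of the field, such as unimodality and low rank.

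Chen and Mitra [2] localize a source from passive samples through the singular vectors of the energy matrix. Patra, Banerjee and Michailidis [4] obtain parametric rates under an unknown monotone attenuation law. For separable fields, Choudhary *et al.* [3] give an active scheme based on matrix completion. Narayanamurthy and Mitra [1] combine matrix completion with optimistic sampling. They bound the time-averaged squared error by $O(\log^2m/m)$ after $m$ samples, under a distributional assumption on the completed matrix.

These guarantees leave a question open: **if $N$ active measurements suffice with a model of the field, how many are needed without one, and how much does low rank help?** To our knowledge, this question has not been studied.

The closest results concern passive observations. There, the center of a fixed regular symmetric density or signal can be estimated with no asymptotic loss from not knowing its shape [5, 6]. In finite samples, Compton and Valiant [7] show that the loss is polylogarithmic for symmetric log-concave densities but can be polynomial for symmetric unimodal ones. Wang and Gao [8] remove the logarithms in the log-concave case. Active sampling changes the comparison, because a sensor with a model can concentrate its budget where the field is steepest. A sensor without one must first find such a place. Work on unimodal bandits [9] and active change point detection [10] treats related one-dimensional searches, without this comparison.

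Our contributions are as follows.

1. We characterize, field by field and up to logarithmic factors, the number of measurements needed when the shape is known.
2. We give an algorithm, Contour-and-Reflection (CORE), and bound its loss relative to that benchmark in terms of the rank, the grid size and the peak signal-to-noise ratio.
3. We prove matching lower bounds. They show that rank one is polynomially cheaper than rank two, and that the price then grows linearly with the rank until it saturates.

### 1.1 Notation

Let $[n]=\{1,\dots,n\}$ and $\mathbb N_0=\{0,1,\dots\}$, and let $e_1,e_2$ be the unit vectors of $\mathbb Z^2$. Inequalities and absolute values act on points coordinatewise. A *row* is a set of points with the same second coordinate. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log(nbN/\alpha)$, whose arguments are defined below.

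## 2 Problem Setting, Algorithm, and Main Results

### 2.1 Problem Setting

Fix an integer $n\ge8$ and a real number $b\ge1$.

**Definition 2.1 (Profile).** A profile is a nonzero function $g:\mathbb N_0^2\to[0,b]$ that is non-increasing in each coordinate and vanishes outside $\{0,\dots,n-1\}^2$.

A source at an unknown point $s\in[n]^2$ produces the field $H(p)=H_s(p)=g(|p-s|)$. A measurement at $p\in\mathbb Z^2$ returns
$$Y=H(p)+Z,\qquad Z\sim\mathcal N(0,1).$$
Thus $b$ bounds the peak in units of the noise standard deviation. Locations are chosen adaptively and may be repeated, with independent noise each time. The field vanishes outside the area $\mathcal A=\{2-n,\dots,2n-1\}^2$.

On $\mathcal A$, the field is a unimodal matrix in the sense of [1]. Beyond the model of [1], we assume that it is symmetric and contained in the area, as in [2]. We also allow repeated measurements, as is usual for bandits.

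Symmetry cannot simply be dropped. Take the indicator of a large square and raise one entry by $\epsilon$. If the shape is known, the edges of the square reveal the peak. If it is not, $\Omega(\epsilon^{-2})$ measurements are needed, however small $\epsilon$ is.

We consider the following classes of profiles.

- $\mathcal R_k$: profiles of rank at most $k$ as $n\times n$ matrices. The class $\mathcal R_n$ contains all profiles.
- $\mathcal I$: isotropic profiles $g(z)=h(\|z\|_2)$, with $h$ non-increasing.
- $\mathcal{LC}\subset\mathcal R_1$: profiles $u(z_1)v(z_2)$ whose factors are non-negative, non-increasing and log-concave. This includes the Gaussian and Laplacian fields of [1], truncated at range $n$.

**Definition 2.2 (Sample Complexities).** A possibly randomized algorithm *localizes* $g$ if, for every $s\in[n]^2$, it outputs $s$ with probability at least $0.9$.

- $N(g)$ is the least number of measurements with which some algorithm, which may depend on $g$, localizes $g$.
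- $M(\mathcal C,N)$ is the least number with which a single algorithm localizes every $g\in\mathcal C$ that has $N(g)\le N$.

The ratio $M(\mathcal C,N)/N$ is the price of not knowing the profile.

### 2.2 CORE Algorithm

CORE is given only $n$ and an error probability $\alpha\in(0,1/2)$. It maintains an integer box $\prod_i[a_i,a_i+R_i]$ of candidate sources, and we write $r_i=\lceil R_i/2\rceil$. It works in *phases*, each of which ends as soon as the box is cut. We describe the routines that cut the first coordinate. For the second, exchange the coordinates.

**Readings:** A *precision* is a number $\eta\in\{1,\frac12,\frac14,\dots\}$. The *reading* $\hat H_\eta(p)$ is the mean of $\lceil2\eta^{-2}\ln(72n^2/(\alpha\eta))\rceil$ measurements at $p$. It is taken when first needed and then stored. Readings outside $\mathcal A$ are set to zero. When counting costs, we charge a reading in full at every use.

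**Reflection:** Define two mirrors $\tau^\pm=a_1+(R_1\pm r_1)/2$. For each mirror $\tau$, the routine $\mathrm{Reflect}(x,y)$ compares $\hat H_\eta(x,y)$ with $\hat H_\eta(2\tau-x,y)$. If they differ by more than $2\eta$, it *cuts* the box. Only the candidates strictly on the side of $\tau$ with the larger reading are kept. Reflection symmetry is also the basis of the passive estimator in [2].

**Crossings:** Suppose that $\hat H_\eta(x,y)\ge\ell>0$. Binary search between $x$ and $2n$ (cf. [12]) uses $O(\log n)$ readings to find $x'\ge x$ with
$$\hat H_\eta(x',y)\ge\ell>\hat H_\eta(x'+1,y).$$
We call $x'$ a *horizontal crossing* of level $\ell$. Vertical crossings are defined likewise. A search fails if its starting reading is below $\ell$.

The routine $\mathrm{Edge}(x,y,\ell)$ finds a horizontal crossing $x'$, calls Reflect at $(x',y)$, $(x'+1,y)$ and $(x'+1+r_1,y)$, and returns $x'$. It does nothing if the search fails.

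**Refinement:** The algorithm records row segments $[x,x'']\times\{y\}$, each with a *certified slope* $\theta>0$. This number is intended as a lower bound on $(H(x,y)-H(x'',y))/(x''-x)$.

To *refine* a segment, take the largest precision $\eta'\le\theta/9$. Repeatedly split the segment at its rounded midpoint, keeping the part on which $\hat H_{\eta'}$ has the larger average decrease per step. At length one, call Reflect with precision $\eta'$ at both ends.

**Contour Tracing:** A *trial* starts from $S$ random seeds. For each of $J$ levels, it follows the contour at that level along a staircase of $T$ steps, as in saddleback search [13]. The right parameters are unknown, so all dyadic choices are tried under a doubling budget.

```
Algorithm 1: CORE
 1  box ← [n]²
 2  while the box has more than one point:                  (one phase)
 3      draw an i.i.d. sequence of seeds, uniform on ∏ [a_i, a_i + 2R_i]
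 4      for B = 1, 2, 4, ... until the box is cut:
 5          for each axis i with R_i ≥ 1, and all 1/η, S, J, T in {1,2,4,...,B}:
 6              run Trial(η,S,J,T) on axis i, halting before its cost exceeds B
 7  return the remaining point (any point, if the box is empty)

Trial(η,S,J,T) on axis 1, with readings Ĥ at precision η
 8  for each of the first S seeds p:
 9      if Ĥ(p) > η: record [p₁, 2n] × {p₂} with slope (Ĥ(p) − η)/(2n)
10      for ℓ = η, 2η, 4η, 8η, ... with ℓ ≤ Ĥ(p): Edge(p₁, p₂, ℓ)
11      for ℓ = η, 2η, 3η, ..., Jη:
12          Edge(p₁, p₂, ℓ);  x ← p₁
13          repeat T times, leaving this loop if a search fails:
14              y ← vertical crossing of level ℓ + 3η, starting from (x, p₂)
15              x′ ← Edge(x, y, ℓ)
16              record [x, x′+1] × {y} with slope η/(x′+1−x);  x ← x′+1
17  refine the recorded segment of largest certified slope, if any
```

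### 2.3 Main Results and Proof Sketch

For $z,r\in\mathbb N_0^2$, let
$$\rho(z,r)=\prod_{i=1}^2\Big(1+\frac{r_i}{z_i+1}\Big),\qquad \Delta(z,r)=\min\{1,\;g(z)-g(z+r)\},$$
and define
$$\Gamma(g)=\max_{r\in\{0,\dots,n-1\}^2\setminus\{0\}}\ \min_{z\in\mathbb N_0^2}\ \frac{\rho(z,r)}{\Delta(z,r)^2}.$$
Since $g(0)>0$ and $g(jr)=0$ for large $j$, we have $1\le\Gamma(g)<\infty$. Informally, when the source is known to within $r$, it takes $\rho$ attempts to place a sensor within offset $z$ of it. Each attempt takes $\Delta^{-2}$ measurements.

**Theorem 2.3 (Known Profile).** For every profile $g$, with $\Gamma=\Gamma(g)$,
$$\frac{c\,\Gamma}{\log^2n}\le N(g)\le C\,\Gamma\log^4(n\Gamma).$$

**Theorem 2.4 (Price of an Unknown Profile).** Let $L=b\sqrt N$, and define $\pi(\mathcal C)$ as follows.

| Class $\mathcal C$ | Price $\pi(\mathcal C)$ |
|---|---|
| $\mathcal{LC}$ | $1$ |
| $\mathcal R_1$ or $\mathcal I$ | $\min\{L,\ n^{2/3}\}$ |
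| $\mathcal R_k$, $2\le k\le n$ | $\min\{kL^2,\ (nL)^{2/3},\ n\}$ |

1. If $g\in\mathcal C$ and $N(g)\le N$, then with probability at least $1-\alpha$, CORE stops and returns $s$ after $\tilde O(N\pi(\mathcal C))$ measurements.
2. If $N\ge C\log^4n$, then $M(\mathcal C,N)=\tilde\Theta(N\pi(\mathcal C))$.

For $b=O(1)$ and $n\ge N$, this gives the rates in the abstract. The rate $kN^2$ applies when also $n\ge k^{3/2}N$.

**Proof Sketch:** Let $\mathcal E$ be the event that $|\hat H_\eta(p)-H(p)|\le\eta$ for all $p$ and $\eta$. The first step shows that any steep part of the field suffices for a cut, however far it is from the peak.

**Lemma 2.5 (Reflection).** On $\mathcal E$, no cut removes $s$. Moreover, if $|x-x'|\le r_1$ and $H(x,y)-H(x',y)>4\eta$, then calling Reflect with precision $\eta$ at $(x,y)$ and $(x',y)$ cuts the box.

Theorem 2.3 implies that every phase has such a steep part, with a drop of about $N^{-1/2}$ or more. The price is the cost of finding it. Its height is one of about $L$ levels. For a rank-one or isotropic field, one crossing of the right level finds it. In general, the contour at that level must be followed, which takes about $kL$ steps at rank $k$. This explains the terms $L$ and $kL^2$.

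A long search is itself informative. If $T$ drops fit within a width of $n$, one of them occurs within a width of $n/T$, and it can be refined at price $(n/T)^2$. Balancing search against refinement gives the other terms.

For the lower bounds, we hide one cliff in a gentle slope. Hiding steps in a ramp is the idea behind the passive lower bound in [7], and the averaging over hiding places is standard for bandits (see, e.g., [11]). Our construction provides about $kL^2$ hiding places at rank $k$. Complete proofs are in the Appendix.

**Corollary 2.6 (Special Cases).** Let $1\le w\le(n-1)/\ln n$. On $\{0,\dots,n-1\}^2$, let $g(z)=be^{-\|z\|_2^2/w^2}$ or $g(z)=be^{-\|z\|_1/w}$. Then
$$N(g)=\tilde\Theta\Big(\frac{n^2}{w^2}+\frac{w^2}{b^2}\Big),$$
and CORE attains this rate.

**Discussion:** It is observed in [1] that wider fields are harder to localize. Corollary 2.6 confirms this for $w\ge\sqrt{nb}$ and shows that the trend reverses below that width.

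The Gaussian and Laplacian test fields lie in the class where a model saves only logarithmic factors, so they cannot reveal the cost of being non-parametric. At the other extreme, some families of fields need only $\mathrm{polylog}(n)$ measurements with a model and $\tilde\Omega(n^{2/3})$ without one.

## 3 Conclusions and Future Work

We determined the worst-case cost of not knowing a symmetric unimodal field, and its dependence on the rank, up to logarithmic factors. The results are theoretical: we have not optimized the constants or logarithms, and we report no experiments. Open directions include (i) the exact logarithmic factors, (ii) unknown axes of symmetry, and (iii) several sources.

## Appendix A: Proof Details

### A.1 Preliminaries

We may regard all readings as drawn in advance. By the Gaussian tail bound, a reading errs by more than $\eta$ with probability at most $\alpha\eta/(36n^2)$. Since $|\mathcal A|\le9n^2$ and the precisions sum to $2$, we get $\Pr(\mathcal E)\ge1-\alpha/2$.

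A cut replaces $R_i$ by at most $(R_i+r_i-1)/2<3R_i/4$. Hence there are at most $P=2\lceil\log_{4/3}n\rceil$ phases.

*Proof of Lemma 2.5.* On $\mathcal E$, readings that differ by more than $2\eta$ are ordered like the true values. Within a row, the point with the larger true value is strictly closer to $s$. So every cut retains $s$.

For the second claim, translate so that $s_1=0$, and put $F(t)=H(t,y)$. This is a non-increasing function of $|t|$. As $\tau^+-\tau^-=r_1$, one mirror satisfies $2|\tau|\ge r_1\ge|x-x'|$. By symmetry, assume $\tau>0$.

If $|2\tau-x|\ge|x'|$, then $F(x)-F(2\tau-x)>4\eta$. Otherwise $x'>0$, because $-x'\le2\tau-x$. Then $-x\le2\tau-x'<x$, and so $F(2\tau-x')-F(x')>4\eta$. In both cases, two compared readings differ by more than $2\eta$. ∎

Applying the lemma to the two consecutive pairs tested by Edge shows that, on $\mathcal E$,
$$\text{Edge cuts the box whenever } H(x',y)-H(x'+1+r_1,y)>8\eta.\tag{1}$$

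**Lemma A.1 (Refinement).** On $\mathcal E$, refining a recorded segment of certified slope $\theta$ cuts the box. It uses $O(\log n)$ readings at a precision $\eta'\ge\min\{1,\theta/18\}$.

*Proof.* The certified slopes are valid. In line 9, the true drop is $H(p)\ge\hat H_\eta(p)-\eta$, over a length of at most $2n$. In line 16, the readings drop by more than $3\eta$, so $H$ drops by more than $\eta$.

Hence $\hat H_{\eta'}$ initially decreases by at least $\theta-2\eta'$ per step on average. Splitting never lowers this average. The final adjacent pair therefore has a true drop of at least $\theta-4\eta'\ge5\eta'$, and Lemma 2.5 applies. ∎

**Lemma A.2 (Steep Point).** Consider a phase whose box contains $s$. There are an axis $i$ with $r_i\ge1$, an offset $\zeta\in\mathbb N_0^2$, a precision $\eta$ and a number $\rho\ge1$, all depending only on $g$ and $(R_1,R_2)$, such that $q=s+\zeta$ satisfies
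$$H(q)-H(q+r_ie_i)\ge64\eta,\qquad \rho/\eta^2\le2^{16}\,\Gamma.\tag{2}$$
Each seed $p$ satisfies $s\le p\le q$ with probability at least $1/(16\rho)$.

*Proof.* For $r=(r_1,r_2)$, choose $z$ such that $\rho=\rho(z,r)$ and $\Delta=\Delta(z,r)$ satisfy $\rho/\Delta^2\le\Gamma$. One of the two moves $z\to z+r_1e_1\to z+r$ lowers $g$ by at least $\Delta/2$. Let $\zeta\ge z$ be its starting point and $i$ its axis. Taking $\eta\in(\Delta/256,\Delta/128]$ gives (2).

The probability that $s\le p\le s+z$ is at least
$$\prod_{j=1}^2\frac{\min\{z_j,R_j\}+1}{2R_j+1}\ge\prod_{j=1}^2\frac{z_j+1}{4(z_j+1+r_j)}=\frac1{16\rho}.\qquad∎$$

Call a seed *good* if $s\le p\le q$. Let $S$ be the least power of two that is at least $16\rho\ln(2P/\alpha)$. Given the past, the first $S$ seeds of a phase contain no good one with probability at most $\alpha/(2P)$. Thus, with probability at least $1-\alpha$, the event $\mathcal E$ holds and every phase has a good seed among its first $S$.

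Both upper bounds are proved on this event. Without loss of generality, $i=1$. Define the level $\ell^*=\eta\lfloor H(q)/\eta\rfloor-4\eta$, which is a positive multiple of $\eta$. By (2) and monotonicity,
$$H(p')\ge\ell^*+4\eta\quad\text{for }s\le p'\le q,\tag{3}$$
$$H(p')<\ell^*-59\eta\quad\text{for }p'\ge q+r_1e_1.\tag{4}$$

The last lemma uses the barycentric spanner argument of [14].

**Lemma A.3 (Staircases at Low Rank).** If $g\in\mathcal R_k$, then for all integers $0\le x_0<\dots<x_T$ and all $y_1,\dots,y_T\in\mathbb N_0$,
$$\sum_{t=1}^T\big(g(x_{t-1},y_t)-g(x_t,y_t)\big)\le kb.$$

*Proof.* Among the rows $g(\cdot,y)$, choose a basis of their span with the largest absolute determinant. By Cramer's rule, every row is a combination of these at most $k$ rows, with coefficients in $[-1,1]$. So the $t$-th term is at most the sum of the drops of the basis rows over $[x_{t-1},x_t]$. For each basis row, these drops telescope to at most $b$. ∎

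### A.2 Proof of Theorem 2.3

**Upper bound:** Take $\alpha=0.1$, and use the same boxes, seeds and readings as CORE. In each phase, an algorithm that knows $g$ can compute $i,\zeta,\eta,S$ and $\ell^*$. For each of the first $S$ seeds, it does the following:

1. Set $x=\max\{p_1,a_1+\zeta_1\}$.
2. Search from $(x,p_2)$ for a vertical crossing $y$ of level $\ell^*+3\eta$.
3. If the search succeeds, call Reflect at $(x+jr_1,y)$ for $j=0,1,2,3$.

For a good seed, $s_1\le x\le q_1\le x+2r_1$. By (3), the search succeeds and $y\ge q_2$. We have $H(x,y)\ge\ell^*+2\eta$, while (4) gives $H(x+3r_1,y)<\ell^*-59\eta$. One of the three consecutive pairs therefore satisfies Lemma 2.5, and the box is cut.

A phase costs $O(S\log n\cdot\eta^{-2}\log(n/\eta))$. By (2), all $P$ phases together cost $O(\Gamma\log^4(n\Gamma))$. We halt the algorithm at this budget.

**Lower bound:** We use a standard consequence of the chain rule for relative entropy and Pinsker's inequality. Run an algorithm with $m$ measurements, at locations $p^1,\dots,p^m$, under mean fields $F$ and $F'$. The laws of its transcript and output then satisfy
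$$\mathrm{TV}(\Pr\nolimits_F,\Pr\nolimits_{F'})\le\frac12\Big(\mathbb E_F\sum_{t=1}^m\big(F(p^t)-F'(p^t)\big)^2\Big)^{1/2}.\tag{5}$$

Let $r$ attain the maximum defining $\Gamma$. Put $\mathcal B=[r_1+1]\times[r_2+1]$, so that $|\mathcal B|\ge2$. Define
$$F(p)=\min_{s\in\mathcal B}H_s(p),\qquad d_s(p)=\min\{1,H_s(p)-F(p)\}.$$
For $s\in\mathcal B$ and $z=|p-s|$, we have $F(p)\ge g(z+r)$. Hence $d_s(p)^2\le\Delta(z,r)^2\le\rho(z,r)/\Gamma$. Averaging over $s$ gives, for every $p$,
$$\frac1{|\mathcal B|}\sum_{s\in\mathcal B}d_s(p)^2\le\frac1\Gamma\prod_{i=1}^2\Big(1+\sum_{j=1}^{r_i+1}\frac1{|p_i-j|+1}\Big)\le\frac{(3+2\ln n)^2}{\Gamma}=:\epsilon.$$

Let $Q_s=\mathbb E_F\sum_td_s(p^t)^2$. Its average over $\mathcal B$ is at most $m\epsilon$. Let $E_s$ be the event that some measured point has $H_s>F+1$, so that $\Pr_F(E_s)\le Q_s$.

With the same noise and internal randomness, the runs under $H_s$ and $F+d_s$ coincide until $E_s$ occurs. By (5), the output $\hat s$ therefore satisfies
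$$\Pr\nolimits_{H_s}(\hat s=s)\le\Pr\nolimits_{F+d_s}(\{\hat s=s\}\cup E_s)\le\Pr\nolimits_F(\hat s=s)+Q_s+\tfrac12\sqrt{Q_s}.$$
If the algorithm localizes $g$, averaging over $s$ yields $0.9\le\frac12+m\epsilon+\frac12\sqrt{m\epsilon}$. This forces $m\epsilon\ge0.16$. ∎

### A.3 Proof of Theorem 2.4, Item 1

Within a phase, the box, the seeds and the readings are fixed. Suppose that some trial cuts the box, and that its cost and parameters are at most $W$. The doubling schedule then ends the phase at cost $O(W\log^4(2W))$. It therefore suffices to exhibit one cheap trial.

Take $i,\eta,S$ from Section A.1, and let $p$ be a good seed. Put $\Lambda=256\,b\sqrt\Gamma$, so that $\Lambda\ge b/\eta$ by (2). Theorem 2.3 gives $\Gamma=\tilde O(N)$ and $\Lambda=\tilde O(L)$. Lines 8–16 cost
$$\tilde O(SJT/\eta^2)=\tilde O(\Gamma JT).$$

If $g\in\mathcal R_1$, replace $q$ by $(q_1,p_2)$ and recompute $\ell^*$. This multiplies the drop in (2) by a factor of at least one, so (2)–(4) still hold.

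**Log-concave fields:** Take $J=T=1$. Since $H(q)\ge64\eta$ and $\hat H_\eta(p)\ge H(q)-\eta$, line 10 tries a level $\ell\in(H(q)/4,H(q)/2]$. All readings from $p$ to $q$ exceed $\ell$, so $x'\ge q_1$. Also $H(x',p_2)\ge\ell-\eta\ge H(q)/5$.

By log-concavity, $u(t+r_1)/u(t)$ is non-increasing on the support of $u$. Thus
$$H(x',p_2)-H(x'+r_1,p_2)\ge H(x',p_2)\,\frac{64\eta}{H(q)}>8\eta.$$
By (1), the box is cut, at cost $\tilde O(\Gamma)$.

For the other classes, we distinguish whether line 11 reaches the level $\ell^*$.

**The level is not reached:** Suppose that $\ell^*>J\eta$. Since $\ell^*\le b$, this requires $J<\Lambda$. By (3), line 9 records a slope of at least $J\eta/(2n)$. By Lemma A.1, line 17 then cuts the box, at an additional cost of $\tilde O(1+\Gamma n^2/J^2)$.

**The level is reached, and $g\in\mathcal R_1\cup\mathcal I$:** Consider line 12 with $\ell=\ell^*$. By (3), the crossing satisfies $x'\ge q_1$. Also $H(x',p_2)\ge\ell^*-\eta$. By (1) and (4), the box is cut provided that
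$$H(x'+1+r_1,p_2)\le H(q+r_1e_1).$$

For rank one, this holds because $q_2=p_2$.

For an isotropic field, $H(x'+1,p_2)<\ell^*+\eta<H(q)$, so $(x'+1,p_2)$ is farther from $s$ than $q$ is. Now translate both points by $r_1e_1$. Since $x'+1>q_1$, the squared distance of the first point from $s$ increases by more than that of the second. The first point therefore remains farther away, as required.

**The level is reached, and $g\in\mathcal R_k$:** Consider lines 13–16 with $\ell=\ell^*$. We claim that $p_1\le x\le q_1$ until the box is cut. This holds initially. While it holds, (3) shows that line 14 succeeds with $y\ge q_2$. If line 15 finds $x'\ge q_1$, then (4) and (1) give a cut. Otherwise $x'+1\le q_1$, and the claim persists.

Suppose that all $T$ steps pass without a cut. They record $T$ segments whose horizontal ranges are consecutive subintervals of $[s_1,q_1]$, and $H$ drops by more than $\eta$ on each. Lemma A.3 gives $T\le kb/\eta\le k\Lambda$.

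Moreover, $q_1-s_1<n$ because $H(q)>0$. So one segment has certified slope at least $T\eta/n$. Line 17 then cuts the box, at an additional cost of $\tilde O(1+\Gamma n^2/T^2)$.

**Choice of parameters:** For every $J$ and $T$, we have shown that the trial cuts the box at cost
$$\tilde O\Big(\Gamma\Big[JT+\frac{n^2}{J^2}\mathbf 1\{J<\Lambda\}+\frac{n^2}{T^2}\mathbf 1\{T\le k\Lambda\}\Big]\Big).$$
The last term is absent for $\mathcal R_1$ and $\mathcal I$. We use the following choices, rounded up to powers of two.

| Class | $J$ | $T$ | Order of the bracket |
|---|---|---|---|
| $\mathcal R_1$, $\mathcal I$ | $\Lambda$ | $1$ | $\Lambda$ |
| $\mathcal R_1$, $\mathcal I$ | $n^{2/3}$ | $1$ | $n^{2/3}$ |
| $\mathcal R_k$ | $\Lambda$ | $2k\Lambda$ | $k\Lambda^2$ |
| $\mathcal R_k$, if $\Lambda\le\sqrt n$ | $\Lambda$ | $(n^2/\Lambda)^{1/3}$ | $(n\Lambda)^{2/3}$ |
| $\mathcal R_k$ | $\sqrt n$ | $\sqrt n$ | $n$ |

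When $\Lambda>\sqrt n$, we have $(n\Lambda)^{2/3}>n$, so the fourth choice is not needed. Taking the best choice and summing over the $P$ phases proves Item 1. ∎

### A.4 Proof of Theorem 2.4, Item 2

The upper bound follows by running CORE with $\alpha=0.1$ and halting it at the budget of Item 1. For the lower bound, we use the following lemma.

**Lemma A.4 (Hidden Perturbation).** Let $g_0,g_1,\dots,g_D$ be profiles such that:

- $|g_0(z)-g_0(z+e_1)|\le\delta/K$ for all $z$;
- the differences $g_j-g_0$, $j\in[D]$, have disjoint supports and absolute value at most $\delta$.

Any algorithm that localizes all of $g_1,\dots,g_D$ uses $m>\min\{K^2,D\}/(4\delta^2)$ measurements.

*Proof.* Let $\Pr_{j,s}$ be the law under profile $g_j$ and source $s$. For fixed $s$, each measurement meets at most one perturbation. By (5) and Jensen's inequality, the average over $j\in[D]$ of $\mathrm{TV}(\Pr_{0,s},\Pr_{j,s})$ is at most $\frac\delta2\sqrt{m/D}$. Hence, for every $s$,
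$$\Pr\nolimits_{0,s}(\hat s=s)\ge0.9-\tfrac\delta2\sqrt{m/D}.$$

Under $g_0$, the fields with sources $(1,1)$ and $(2,1)$ differ by at most $\delta/K$ everywhere. Applying (5) to them gives
$$0.8\le\delta\sqrt{m/D}+\frac{\delta\sqrt m}{2K}.$$
If $m\le\min\{K^2,D\}/(4\delta^2)$, the right side is at most $0.75$, a contradiction. ∎

Set
$$\nu=\lfloor n/4\rfloor,\qquad\mu=\nu/2\ge1,\qquad\delta^2=\frac{C_1\log^4(nN)}{N},\qquad L'=\frac b{2\delta},$$
where $C_1$ is a large absolute constant. The hypothesis $N\ge C\log^4n$, with $C$ large enough, ensures that $\delta\le1/2$. Thus $L'\ge1$. Also $L'=\tilde\Omega(L)$ and $\delta^{-2}=\tilde\Omega(N)$.

Call $z\ge(\nu,\nu)$ a *cliff* of $g$ if $g(z)-g(z+e_i)\ge\delta/2$ for both $i=1,2$. At a cliff, $\rho(z,r)\le25$ and $\Delta(z,r)\ge\delta/2$ for every $r$ in the definition of $\Gamma$. So $\Gamma(g)\le100/\delta^2$. By Theorem 2.3 and the choice of $C_1$, **every profile with a cliff has $N(g)\le N$.** It remains to construct profiles with cliffs to which Lemma A.4 applies.

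**Log-concave fields:** The profile $g(z)=\delta\,\mathbf 1\{z\le(\nu,\nu)\}$ lies in $\mathcal{LC}$ and has a cliff. Lemma A.4, with $g_0=g_1=g$ and $K=D=1$, gives $m=\tilde\Omega(N)$.

**Rank-one and isotropic fields:** Let $J=\lfloor\min\{L',\mu^{2/3}\}\rfloor$ and $K=\lfloor\mu/J\rfloor$. Both are positive, and $K^2\ge J/4$.

Let $\phi:\mathbb R\to[0,b]$ equal $J\delta$ up to $\nu$, decrease linearly to zero at $\nu+JK$, and vanish afterwards. For $\xi\in\{\nu,\nu+K,\dots,\nu+(J-1)K\}$, obtain $\phi_\xi$ from $\phi$ by lowering it to the value $\phi(\xi+K)$ on $(\xi,\xi+K]$. Then:

- $\phi_\xi(z_1)\mathbf 1\{z_2\le\nu\}$ lies in $\mathcal R_1$ and has a cliff at $(\xi,\nu)$;
- $\phi_\xi(\|z\|_2/\sqrt2)$ lies in $\mathcal I$ and has a cliff at $(\xi,\xi)$.

The support condition holds because $\sqrt2(\nu+JK)<n$. In each case, define $g_0$ by using $\phi$ in place of $\phi_\xi$. Lemma A.4 with $D=J$ gives
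$$m\ge cJ/\delta^2=\tilde\Omega\big(N\min\{L,n^{2/3}\}\big).$$

**Fields of rank $k\ge2$:** Let
$$J=\big\lfloor\min\{L',\sqrt\mu\}\big\rfloor,\qquad\kappa=\big\lfloor\min\{k-1,(\mu/J^2)^{2/3}\}\big\rfloor,\qquad K=\Big\lfloor\frac\mu{\kappa J}\Big\rfloor.$$
We have $J,\kappa\ge1$ and $\mu/(\kappa J)\ge J\sqrt\kappa$. Hence $K\ge1$ and $K^2\ge\kappa J^2/4$.

For $t\in[\kappa]$, put $x_t=\nu+2(t-1)JK$. Let $u_t$ equal $1$ up to $x_t$, decrease linearly to zero at $x_t+2JK$, and vanish afterwards. Set $u_0=0$. Interpolate between these ramps by defining $f_0=0$ and
$$f_{(t-1)J+j}=2\delta\big[(J-j)u_{t-1}+ju_t\big],\qquad t\in[\kappa],\ j\in[J].$$

For $l=(t-1)J+j$, we have $f_l-f_{l-1}=2\delta(u_t-u_{t-1})\ge0$. On $[x_t,x_t+JK]$, we have $u_{t-1}=0$ and $u_t\ge\frac12$, so
$$f_l-f_{l-1}\ge\delta\quad\text{on }[x_t,x_t+JK].\tag{6}$$

For $0\le l\le\kappa J$, let row $\nu+\kappa J-l$ of $g_0$ be $f_l$. Let the rows before $\nu$ equal $f_{\kappa J}$, and let the remaining rows vanish. Then $g_0$ is a profile supported in $[0,2\nu]^2$, with peak $2J\delta\le b$. Its rank is at most $\kappa$, and its horizontal steps are at most $\delta/K$.

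Now choose $t\in[\kappa]$, an integer $j\in[J/2,J]$, and $\xi\in\{x_t,x_t+K,\dots,x_t+(J-1)K\}$. Put $l=(t-1)J+j$. In the single row $\nu+\kappa J-l$, lower the entries on $(\xi,\xi+K]$ to the value $f_l(\xi+K)$. Since
$$f_l(\xi)-f_l(\xi+K)=\delta j/J\in[\delta/2,\delta],$$
no entry changes by more than $\delta$. By (6), the result is still a profile, and it has a cliff at $(\xi,\nu+\kappa J-l)$. Only one row has changed, so its rank is at most $\kappa+1\le k$.

These $D\ge\kappa J^2/2$ perturbations have disjoint supports. Lemma A.4 gives
$$m\ge\frac{c\,\kappa J^2}{\delta^2}\ge\frac c{\delta^2}\min\{kJ^2,(nJ)^{2/3}\}=\tilde\Omega\big(N\min\{kL^2,(nL)^{2/3},n\}\big).\qquad∎$$

### A.5 Proof of Corollary 2.6

Both profiles lie in $\mathcal{LC}$, so by Theorems 2.3 and 2.4 it suffices to estimate $\Gamma$.

For the upper bound, take $z=(\lfloor w\rfloor,\lfloor w\rfloor)$. Then
$$g(z)\ge be^{-2},\qquad g(z+r)\le g(z)e^{-\|r\|_\infty/w},\qquad\rho(z,r)\le(1+\|r\|_\infty/w)^2.$$
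If $\|r\|_\infty\le w$, then $\rho\le4$ and $\Delta\ge c\min\{1,b/w\}$. Otherwise $\rho\le4n^2/w^2$ and $\Delta\ge c$. Hence $\Gamma\le C(n^2/w^2+w^2/b^2)$.

For the lower bound, first take $r=e_1$. Every horizontal step of $g$ is at most $b/w$. This includes the step at the truncation, which is at most $b/n$. So $\Gamma\ge w^2/b^2$.

Next take $r=(n-1,n-1)$. Then $\rho(z,r)\ge n^2/((z_1+1)(z_2+1))$. Since $g(z)\le be^{1-\|z\|_\infty/w}$, we also have
$$(z_1+1)(z_2+1)\min\{1,g(z)\}^2\le Cw^2\log^2(eb).$$
Thus $\Gamma\ge cn^2/(w^2\log^2(eb))$. ∎
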